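\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bd}[1]{\boldsymbol{#1}}
\newcommand{\calQ}{\mathcal Q}

\title{A Short Proof of Uniqueness and Full Support\\ under Inattention to States and Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{engh2025} studies an agent who pays to learn both a state and the characteristics of her options. With finitely many states and characteristics, full-support priors, and positive information prices, he shows that an optimal policy exists, is unique, and selects every characteristic with positive probability in every state. This paper gives a two-step proof. Maximizing a ratio of two means produces a strictly positive policy, and a substitution shows that every other policy falls short of it by a sum of relative entropies. The proof needs no convexity of mutual information and no perturbation at the boundary. The same two steps establish Engh's weighted logit rule and its converse.
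\end{abstract}

\section{Introduction}

A shopper who cannot easily tell products apart will sometimes bring home one that she would never knowingly buy. She can make such mistakes rare by inspecting the shelf more closely. Whether she ever eliminates them depends on what inspection costs.

\citet{engh2025} answers this question in a finite model with two costs. The agent pays a price $\lambda>0$ for information about the state $\theta$. She also pays a price $\eta\lambda$ for moving the distribution $p$ of the characteristics she selects away from an ambient distribution $\phi$. His main result, Theorem~5, assumes full-support priors and $\eta\in(0,1]$. It states that there is exactly one optimal policy and that this policy rules out no characteristic in any state. His Proposition~6 identifies the optimum as the only feasible full-support policy with
\begin{align}\label{eq:logit}
p(x\mid\theta)
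=
\frac{\phi(x)^\eta p(x)^{1-\eta}e^{u(x,\theta)/\lambda}}
{\sum_{y}\phi(y)^\eta p(y)^{1-\eta}e^{u(y,\theta)/\lambda}}
\end{align}
where $u$ is utility.

The original proof uses a separate argument for each conclusion. Existence comes from compactness. Uniqueness comes from convexity of mutual information and strict convexity of relative entropy. Full support comes from perturbing a policy at the boundary, where two entropy terms of opposite sign can both have infinite slope. The choice rule then requires a Lagrangian calculation, and its converse requires sufficiency of the first-order conditions.

This paper instead writes the optimum down and checks it. The unknowns are the denominators in \eqref{eq:logit}, one for each state. Their reciprocals are found by maximizing a function that is zero on the boundary and positive inside, so positivity requires no estimate. One substitution then compares the resulting policy with all others. The tools are the extreme value theorem, the vanishing of a derivative at an interior maximum, and the inequality $t\log t\geq t-1$. For completeness, I also reprove Engh's Theorem~1, which derives the problem from a menu with hidden labels. That proof is a modest shortening of his, and it shows that two of his three restrictions on policies follow from the remaining one.

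The ingredients come from earlier work. The closest is \citet{chizat2023}, whose doubly regularized barycenter problem, with a single input measure, is a continuous counterpart of the problem here. After a change of variables, the logarithm of the ratio used below is proportional to the dual objective in his Proposition~2.6. Chizat first proves uniqueness by strict convexity and full support by the infinite slope of entropy. He then obtains the dual from a minimax theorem and a dual maximizer from the primal solution. Obtaining a matrix with prescribed marginals from an extremum of an auxiliary function is a classical method in matrix scaling \citep{marshall1968,sinkhorn1974}. The comparison step adapts the Pythagorean identity for relative entropy \citep{csiszar1975}. The case $\eta=0$ is the model of \citet{matejka2015} and \citet{caplin2019}. Statewise dual variables for that case appear in rate-distortion theory \citep{chiang2004} and in the optimal transport treatment of \citet{engh2026}, and \citet{bloedel2026} use them for a wider class of costs. The contribution here is the observation that, in the finite model, the dual can be solved first and almost by inspection, after which no convexity, boundary, or duality theorem is needed.

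Section~\ref{sec:model} states the model. Section~\ref{sec:solution} proves the main theorem using only the definitions in Section~\ref{sec:reduced}.

\section{Model}\label{sec:model}

\subsection{The reduced problem}\label{sec:reduced}

Fix finite sets $X$ of characteristics and $\Theta$ of states, strictly positive distributions $\phi\in\Delta X$ and $\mu\in\Delta\Theta$, a utility $u:X\times\Theta\to\mathbb R$, and parameters $\lambda>0$ and $\eta\geq0$. A policy is a joint law $P$ of the selected characteristic $\xi$ and the state $\theta$ whose state marginal is $\mu$. Let $\calQ$ be the set of policies. The $X$-marginals of policies $P$ and $Q$ are written $p$ and $q$, and $p(x\mid\theta)=P(x,\theta)/\mu(\theta)$.

The agent chooses $P\in\calQ$ to maximize
\begin{align}
W(P)
&=
\E_P[u(\xi,\theta)]-\eta\lambda\KL(p\Vert\phi)-\lambda I_P(\xi;\theta)
\notag\\
&=
\lambda\,\E_P\left[
\frac{u(\xi,\theta)}{\lambda}
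-\eta\log\frac{p(\xi)}{\phi(\xi)}
-\log\frac{P(\theta\mid\xi)}{\mu(\theta)}
\right]
\label{eq:objective}
\end{align}
where $I$ is mutual information and $\KL(r\Vert s)=\sum_i r_i\log(r_i/s_i)$ is relative entropy. Terms that carry zero probability are omitted from all sums and expectations.

The one property of relative entropy needed for the main theorem is Gibbs' inequality: for probability vectors $r$ and $s$ with $s$ strictly positive, $\KL(r\Vert s)\geq0$, with equality exactly when $r=s$. It holds because $\KL(r\Vert s)=\sum_i s_i\,h(r_i/s_i)$, where $h(t)=t\log t-t+1$ is zero at $t=1$ and positive at every other $t\geq0$.

\subsection{Reduction from a finite menu}

Engh derives \eqref{eq:objective} as follows. There are $J$ labels, of which $n_x\geq1$ hide characteristic $x$, and $\phi(x)=n_x/J$. Let $N$ be the number of distinct arrangements $\bd x=(x_1,\ldots,x_J)$ of these characteristics. A \emph{menu policy} is a joint law $\mathbb P$ of a label $a$, an arrangement $\bd\xi$, and a state $\theta$ such that $\mathbb P(\bd x,\theta)=\mu(\theta)/N$. The agent receives $\xi=\xi_a$, earns $u(\xi,\theta)$, and pays
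\begin{align*}
\eta\lambda I_{\mathbb P}(a;(\bd\xi,\theta))
+(1-\eta)\lambda I_{\mathbb P}(\bd\xi;\theta\mid a)
\qquad\eta\in[0,1]
\end{align*}
She is restricted to \emph{admissible} menu policies, which satisfy three conditions.
\begin{enumerate}
\item[(i)] The law $\mathbb P$ is invariant when one permutation of the labels is applied to both $a$ and $\bd\xi$.
\item[(ii)] The label $a$ is independent of $\theta$.
\item[(iii)] Given $(a,\xi,\theta)$, all arrangements with $\xi$ in position $a$ are equally likely.
\end{enumerate}

\begin{theorem}[Equivalence; Engh's Theorem~1]\label{th:equivalence}
For menu policies, (i) implies (ii) and (iii). Taking the law $P$ of $(\xi,\theta)$ is a bijection from admissible menu policies to $\calQ$, with inverse
\begin{align}\label{eq:lift}
\mathbb P(a,\bd x,\theta)=\frac{P(x_a,\theta)}{Nn_{x_a}}
\end{align}
Under this policy, $\mathbb P(a,\theta)=\mu(\theta)/J$, expected utility is $\E_P[u]$, and the cost is $\eta\lambda\KL(p\Vert\phi)+\lambda I_P(\xi;\theta)$. The best admissible menu policies therefore correspond one to one with the maximizers of $W$.
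\end{theorem}

\begin{proof}
Some permutation carries $(a,\bd x)$ to $(a',\bd x')$ exactly when $x_a=x'_{a'}$: send $a$ to $a'$ and match the remaining entries. Thus (i) says that $\mathbb P(a,\bd x,\theta)$ depends only on $(x_a,\theta)$. There are $Nn_x$ pairs $(a,\bd x)$ with $x_a=x$, so the laws satisfying (i) are exactly those of the form \eqref{eq:lift}, and $P$ is then the law of $(\xi,\theta)$. Summing over $a$ gives $\sum_xP(x,\theta)/N$, so \eqref{eq:lift} is a menu policy exactly when $P\in\calQ$.

Formula \eqref{eq:lift} gives (iii). By (i), $\mathbb P(a,\xi=x,\theta)$ does not depend on $a$. Hence $a$ is uniform and independent of $(\xi,\theta)$, which gives (ii). By \eqref{eq:lift} and the chain rule, respectively,
\begin{align*}
I_{\mathbb P}(a;(\bd\xi,\theta))
&=
\E_P\left[\log\frac{P(\xi,\theta)}{\phi(\xi)\mu(\theta)}\right]
=
\KL(p\Vert\phi)+I_P(\xi;\theta)
\\
I_{\mathbb P}(\bd\xi;\theta\mid a)
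&=
I_{\mathbb P}(\xi;\theta\mid a)+I_{\mathbb P}(\bd\xi;\theta\mid a,\xi)
=
I_P(\xi;\theta)
\end{align*}
where the last equality uses the independence of $a$ from $(\xi,\theta)$ and condition (iii). This gives the cost. Expected utility depends only on $P$.
\end{proof}

\section{Solution and Implications}\label{sec:solution}

In this section $\phi$ is any strictly positive distribution and need not come from a menu. The proof does not use Engh's restriction $\eta\leq1$, so I omit it.

\subsection{Existence, uniqueness, and full support}

\begin{theorem}[Main theorem; Engh's Theorem~5]\label{th:main}
Let $X$ and $\Theta$ be finite, let $u$ be real valued, let $\phi$ and $\mu$ be strictly positive, and let $\lambda,\eta>0$. Then $W$ has exactly one maximizer $P^*$ in $\calQ$, and $p^*(x\mid\theta)>0$ for all $x$ and $\theta$. In particular, $p^*$ and $\phi$ are mutually absolutely continuous.
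\end{theorem}

\begin{proof}
\emph{Construction.} For a nonzero vector of state weights $z\in[0,\infty)^\Theta$, let
\begin{align*}
S_z(x)=\sum_\theta\mu(\theta)z(\theta)e^{u(x,\theta)/\lambda}>0
\qquad\qquad
\Psi(z)=\frac{\prod_\theta z(\theta)^{\mu(\theta)}}{\left(\sum_x\phi(x)S_z(x)^{1/\eta}\right)^{\eta}}
\end{align*}
The ratio $\Psi$ is continuous and unchanged by rescaling $z$, so its maximum on the simplex $\Delta\Theta$ is a global maximum. It is zero if some weight is zero and positive otherwise, so a maximizer $z$ is strictly positive. Rescale this $z$ to make the denominator one, and define
\begin{align*}
Q(x,\theta)=\phi(x)S_z(x)^{(1-\eta)/\eta}\,\mu(\theta)z(\theta)e^{u(x,\theta)/\lambda}>0
\end{align*}
Because the maximum is interior,
\begin{align}\label{eq:stationary}
0=z(\theta)\frac{\partial\log\Psi}{\partial z(\theta)}=\mu(\theta)-\sum_xQ(x,\theta)
\end{align}
so $Q\in\calQ$. Summing $Q$ over states gives $q(x)=\phi(x)S_z(x)^{1/\eta}$, and therefore
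\begin{align}\label{eq:product}
Q(x,\theta)=\phi(x)^\eta q(x)^{1-\eta}\,\mu(\theta)z(\theta)e^{u(x,\theta)/\lambda}
\end{align}

\emph{Comparison.} Solving \eqref{eq:product} for utility gives
\begin{align*}
\frac{u(x,\theta)}{\lambda}
=
\eta\log\frac{q(x)}{\phi(x)}+\log\frac{Q(\theta\mid x)}{\mu(\theta)}-\log z(\theta)
\end{align*}
Substitute this into \eqref{eq:objective}. For every $P\in\calQ$,
\begin{align}\label{eq:comparison}
\frac{W(P)}{\lambda}
=
-\sum_\theta\mu(\theta)\log z(\theta)
-\eta\KL(p\Vert q)
-\sum_xp(x)\KL\bigl(P(\cdot\mid x)\Vert Q(\cdot\mid x)\bigr)
\end{align}
The first term does not depend on $P$. By Gibbs' inequality, the two divergence terms are nonnegative, and both vanish exactly when $p=q$ and $P(\cdot\mid x)=Q(\cdot\mid x)$ for all $x$, that is, when $P=Q$. The strictly positive policy $Q$ is thus the unique maximizer.
\end{proof}

The choice of $\Psi$ has a simple explanation. Any positive array of the form \eqref{eq:product} must have $q=\phi S_z^{1/\eta}$, as one sees by summing over states. The weights $z$ therefore determine the whole array, and it remains only to make its state marginal equal to $\mu$. Equation \eqref{eq:stationary} shows that the elasticities of $\Psi$ are the errors in that marginal.

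The assumption $\eta>0$ cannot be dropped. If $\eta=0$ and utility is constant, every state-independent policy is optimal, including one that always selects the same characteristic.

\subsection{The weighted logit rule}

The choice rule and its converse require no further optimization.

\begin{proposition}[Weighted logit; Engh's Proposition~6]\label{prop:logit}
Under the assumptions of Theorem~\ref{th:main}, $P^*$ satisfies \eqref{eq:logit}, and no other strictly positive policy in $\calQ$ does.
\end{proposition}

\begin{proof}
For a strictly positive $Q\in\calQ$, rule \eqref{eq:logit} is equivalent to \eqref{eq:product} holding for some positive $z$. Indeed, dividing \eqref{eq:product} by $\mu(\theta)$ and summing over $x$ shows that $1/z(\theta)$ is the denominator of the rule, and conversely this choice of $z$ turns the rule into \eqref{eq:product}. The construction shows that $P^*$ satisfies \eqref{eq:product}. The comparison step uses only feasibility, positivity, and \eqref{eq:product}, so any policy with these properties equals $P^*$.
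\end{proof}

\subsection{The cost of a suboptimal policy}

Under the same assumptions, \eqref{eq:comparison} also measures what the agent loses by using any $P\in\calQ$:
\begin{align*}
W(P^*)-W(P)
=
\eta\lambda\KL(p\Vert p^*)
+\lambda\sum_xp(x)\KL\bigl(P(\cdot\mid x)\Vert P^*(\cdot\mid x)\bigr)
\end{align*}
The first term is the loss from selecting characteristics in the wrong overall proportions. The second is the loss from selecting them in the wrong states. In Engh's terminology these are errors of filtering and of sorting, and each is charged at the price of the corresponding task.

\section{Conclusion}

In the finite model with full-support priors and positive information prices, optimal behavior is determined by one weight per state. The weights maximize a ratio that vanishes whenever one of them does, and every choice probability is a product of positive factors built from them. A single identity then shows that this policy is optimal, that no other is, and that the weighted logit rule characterizes it among full-support policies.

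\end{document}
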